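# Optimal Privacy Decay Exponents for Time Series Data under Bounded Perturbations of a Quadratic Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*—The noise in a meter signal gradually hides the event that started it. Wang and Wu quantified this effect for Smoluchowski dynamics that start from a Gaussian shock and whose potential is a quadratic of curvature $\lambda$ plus a bounded function $F$. Their main guarantee requires strong convexity and decays with the convexity parameter. For the same model, in any dimension and with no bound on the derivatives of $F$, we prove exponentially decaying Gaussian differential privacy, and hence Rényi privacy linear in the order. We determine the exact worst-case exponent for each bound on $|F|$. To do so, we find the optimal Holley–Stroock constant for the Gaussian spectral gap. For each Lipschitz $F$, which covers every strongly convex potential in the model, the exact exponent is the smaller of $\lambda$ and the spectral gap. It strictly exceeds the convexity parameter unless $F$ is constant. Our prefactor is not optimized. It grows with the size of the shock means and, unless the shock variance matches the quadratic part, with the dimension.**

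***Index Terms*—Privacy Preserving, Stochastic Differential Equation, Spectral Gap, Hypercontractivity**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| GDP, RDP | Gaussian and Rényi differential privacy |
| LSI | log-Sobolev inequality |
| $\lambda,\ \lambda^*,\ \lambda_1$ | curvature of the quadratic part, convexity parameter, spectral gap |
| $\lambda_0,\ \Delta,\ R$ | inverse shock variance, sensitivity, bound on the shock means |
| $C,\ K$ | bound on the perturbation, and $K=e^{4\beta C}$ |
| $\Gamma(K),\ \rho_K$ | optimal perturbation constant, and $\rho_K=4K/(1+K)^2$ |
| $\mathsf N$ | standard Gaussian measure on $\mathbb R^d$ |
| $\varphi,\ \Phi,\ I$ | standard normal density, distribution function, and $I=\varphi\circ\Phi^{-1}$ |

## I. INTRODUCTION

When an appliance is switched on, the load jumps, and the size of the jump identifies the appliance. Later fluctuations blur this information. A data holder who knows how fast it is blurred can inject less artificial noise.

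Wang and Wu [1] model the load after a jump by a diffusion with potential $V(x)=\frac{\lambda}{2}x^2+F(x)$, where $|F|\le C$. Their Theorem 1 states that the Rényi privacy loss decays as $e^{-2\lambda^*t}$ when $V$ is $\lambda^*$-strongly convex with $\lambda^*\ge\lambda/2$. Without convexity, their Lemma 1 states the decay $e^{-\lambda t/K}$. This study asks for the true exponents in that model.

### A. Related Works

Three lines of research are close to ours.

The first assumes convexity. Chourasia *et al.* [2] track the Rényi loss through an LSI for the evolving law, and [1] builds on their method. Altschuler and Chewi [3] and Bok *et al.* [4] give Rényi and GDP bounds that are optimal when only the convexity parameter is known. The related gradient bound for $\Phi^{-1}(P_tf)$ is due to Bakry and Ledoux; see [5].

The second assumes dissipativity at large distances, following Eberle [6]. Lu, Mattingly and Wang [7] prove exponential decay at each fixed Rényi order. Y. Lu [8] obtains a bound linear in the order, which is the strongest nonconvex result of this type that we know. These bounds are dimension-free, uniform in the starting points, and valid for deterministic starts. However, they need a lower curvature bound, and their explicit exponents can be arbitrarily small at fixed $C$.

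The third uses functional inequalities for the equilibrium law. The Holley–Stroock lemma [9] gives $\lambda_1\ge\lambda/K$, and its LSI form enters [1] through [10]. Cao *et al.* [11] and Vempala and Wibisono [12] use hypercontractivity to bound the Rényi divergence from equilibrium. Privacy instead compares two evolving laws. Extremal eigenvalue problems with two-valued optimizers go back to Krein [13], and single barriers are known to minimize Schrödinger gaps [14].

### B. Our Contributions

All results concern Gaussian shocks and potentials of the above form on $\mathbb R^d$.

- *Privacy without curvature:* We prove exponentially decaying GDP with a prefactor that involves no derivative of $F$ (Theorem 1(a),(b)).
- *Exact worst-case exponent:* Over $|F|\le C$, the optimal decay of the Rényi loss is $e^{-2\lambda\Gamma(K)t}$ in every dimension. Here $\Gamma(K)\ge4/(3K+1)$ is a one-dimensional eigenvalue, and $K\Gamma(K)$ tends to about $2.09$ as $K\to\infty$ (Lemma 1, Corollary 1).
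- *Exact exponent for each Lipschitz perturbation:* For guarantees covering all orders, it equals $\min\{\lambda_1,\lambda\}$. This strictly improves the exponent of [1, Theorem 1] for every nonconstant $F$ to which that theorem applies (Corollaries 1 and 2).

The gain is in the hypotheses and the exponent. Our prefactor depends on the size of the means and in general on $d$, so earlier bounds can be better at short times. We do not treat the low resolution model of [1].

Section II fixes the model. Section III states the guarantee, Section IV shows that its exponents are optimal, and Section V works through examples. Section VI concludes. The proofs are in the Appendix.

## II. THE PRELIMINARIES

### A. Stochastic Differential Equation

**Definition 1.** *(Shock Model) Let $\lambda,\beta,\lambda_0>0$, and let $F\in C^2(\mathbb R^d)$ satisfy $|F|\le C$. The processes $x_t$ and $x_t'$ solve*

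$$dx_t=-\nabla V(x_t)\,dt+\sqrt{\beta^{-1}}\,dW_t,\qquad V(x)=\tfrac{\lambda}{2}|x|^2+F(x).\tag{1}$$

*Their initial laws are Gaussian with covariance $\lambda_0^{-1}I_d$. The two means have norm at most $R$ and are at distance $\Delta$.*

We write

$$K=e^{4\beta C},\qquad v=\frac{2\beta\lambda}{\lambda_0},\qquad \Lambda=1+2\beta\lambda R^2+d\,\mathbf 1_{\{v\ne1\}}.$$

The model of [1] has $d=1$ and $\lambda=2\lambda_0/\beta$, so that $v=4$.

The *normalized process* $X_t=\sqrt{2\beta\lambda}\,x_{t/\lambda}$ solves

$$dX_t=\big(-X_t+\nabla\ln w(X_t)\big)dt+\sqrt2\,dW_t,\qquad w(x)=e^{2\beta\left(C-F(x/\sqrt{2\beta\lambda})\right)}\in[1,K].\tag{2}$$

Its initial laws have the form $\nu_m=\mathcal N(m,vI_d)$. It is nonexplosive, and its semigroup $P_t$ is symmetric for the probability measure $\pi\propto w\,\mathsf N$; see [15] for background. Norms $\|f\|_p=\pi(|f|^p)^{1/p}$ refer to $\pi$, also when $p<1$. We put

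$$\mathcal E(f)=\pi(|\nabla f|^2),\qquad \kappa=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$

The spectral gap of (1) is $\lambda_1=\lambda\kappa$.

**Definition 2.** *(Defective LSI) The measure $\pi$ satisfies $\mathrm{LSI}(\rho,Q)$ if, for all $f$,*

$$\operatorname{Ent}_\pi(f^2)\le\frac2\rho\,\mathcal E(f)+Q\,\pi(f^2).$$

By Gross's inequality [16] and [9], $\mathrm{LSI}(1/K,0)$ always holds.

### B. Privacy Notions

Let $D_\alpha$ denote the Rényi divergence. A release satisfies $(\alpha,\epsilon)$ RDP if $D_\alpha\le\epsilon$ between neighboring laws [17].

**Definition 3.** *(GDP [18]) A release with neighboring laws $P,P'$ is $\mu$-GDP if every measurable $f$ with values in $[0,1]$ satisfies $P(f)\le\Phi(\Phi^{-1}(P'(f))+\mu)$, and likewise with $P,P'$ exchanged.*

A $\mu$-GDP release satisfies $(\alpha,\alpha\mu^2/2)$ RDP for all $\alpha>1$ [18].

**Definition 4.** *(Privacy Exponent) $\gamma^*(V)$ is the supremum of all $\gamma$ such that, for every pair of means,*

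$$\sup_{\alpha>1}\alpha^{-1}D_\alpha(x_t\|x_t')=O(e^{-2\gamma t})\qquad(t\to\infty).$$

**Remark:** In these terms, Theorem 1 of [1] asserts $\gamma^*\ge\lambda^*$, and its Lemma 1 asserts $\gamma^*\ge\lambda/(2K)$.

## III. GUARANTEE FOR HIGH RESOLUTION DATA

### A. The Effect of a Bounded Perturbation

The slowest dynamics come from one flat barrier at the center of the well. For $z>0$, let $w_z(s)=1$ if $|s|<z$, and $w_z(s)=K$ otherwise. Define

$$\Gamma(K)=\inf_{z>0}\ \inf_f\ \frac{\int_0^\infty f'^2\,w_z\varphi\,ds}{\int_0^\infty f^2\,w_z\varphi\,ds},\tag{3}$$

where $f$ ranges over nonzero Lipschitz functions with $f(0)=0$. Let

$$J(z)=\int_0^z\frac{ds}{\varphi(s)},\qquad H=\sup_{z>0}\Phi(-z)J(z)\approx0.479.$$

The number $H$ is Muckenhoupt's constant [19] for the Gaussian half-line.

**Lemma 1.** *For every $d$ and every measurable $w:\mathbb R^d\to[1,K]$, we have $\kappa\ge\Gamma(K)$. In each dimension this constant is optimal, even among smooth Lipschitz weights. Moreover $\Gamma(1)=1$, and for $K>1$,*

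$$\frac4{3K+1}\le\Gamma(K)<\rho_K,\qquad HK\le\frac1{\Gamma(K)}\le\big(1+\sqrt{HK}\big)^2.\tag{4}$$

Large Rényi orders depend on rare events, which the gap alone does not control. The next lemma handles them.

**Lemma 2.** *For every $0<\rho<\rho_K$, the measure $\pi$ satisfies $\mathrm{LSI}(\rho,Q)$ with*

$$Q=1+\ln K+\frac2\rho+\frac{\rho}{2(\rho_K-\rho)}.$$

*If $|\nabla\ln w|\le G$, it also satisfies $\mathrm{LSI}\big(\rho,\ \ln K+\frac{G^2}{2(1-\rho)}\big)$ for every $0<\rho<1$.*

**Remark:** The strict inequality $\Gamma(K)<\rho_K$ allows the choice $\rho=\Gamma(K)$. This is why the worst-case exponent is reached with no loss.

### B. From Functional Inequalities to Privacy

Put $\Lambda(m)=1+|m|^2+d\,\mathbf 1_{\{v\ne1\}}$.

**Lemma 3.** *Assume $\mathrm{LSI}(\rho,Q)$ and let $0<r\le\min\{\rho,\kappa\}$. There is a constant $c=c(K,v,\rho,Q)$ such that*

$$\big|\nabla_m\,\Phi^{-1}\big(\nu_m(P_tf)\big)\big|\le c\,\sqrt{\Lambda(m)/v}\;e^{-rt}$$

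*for all $m$, all $t\ge0$, and all measurable $f:\mathbb R^d\to[0,1]$ with $0<\pi(f)<1$.*

The three lemmas yield our main result.

**Theorem 1.** *In the model of Definition 1, for every $t\ge0$, the release $x_t$ is $\mu_t$-GDP with*

$$\mu_t=M\sqrt{\Lambda\lambda_0}\;\Delta\,e^{-\gamma t}.$$

*In particular, it satisfies $\big(\alpha,\ M^2\Lambda\,\frac{\alpha\Delta^2\lambda_0}{2}e^{-2\gamma t}\big)$ RDP for all $\alpha>1$. This holds in each of the following cases.*

*(a) $\gamma=\lambda\Gamma(K)$. Then $M$ depends only on $K$ and $v$.*

*(b) $0<\gamma\le\lambda_1$ and $\gamma<\lambda\rho_K$. Then $M$ depends only on $K$, $v$ and $\gamma/\lambda$.*

*(c) $F$ is Lipschitz, $0<\gamma\le\lambda_1$ and $\gamma<\lambda$. Then $M$ depends only on $K$, $v$, $\gamma/\lambda$ and $\sqrt{\beta/\lambda}\,\|\nabla F\|_\infty$.*

**Remark:** By the Markov property, the series $(x_s)_{s\ge t}$ is a post-processing of $x_t$, so it has the same guarantee. By data processing, $\mu_t$ may always be capped at $\sqrt{\lambda_0}\Delta$. For $v=1$ the bound is dimension-free.

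## IV. OPTIMALITY OF THE GUARANTEE

### A. Lower Bounds

Let $\sigma_t^2=e^{-2\lambda t}/\lambda_0+(1-e^{-2\lambda t})/(2\beta\lambda)$.

**Theorem 2.** *The following hold in the model of Definition 1.*

*(a) For every $F$ and $R>0$, there are two admissible means such that $\liminf_{t\to\infty}e^{2\lambda_1t}D_\alpha(x_t\|x_t')>0$ for all $\alpha>1$.*

*(b) If $F$ is Lipschitz, then for all means and all $t$,*

$$\sup_{\alpha>1}\alpha^{-1}D_\alpha(x_t\|x_t')\ge\frac{\Delta^2e^{-2\lambda t}}{2\sigma_t^2}.$$

*(c) For every $d$, $C$ and $\gamma>\lambda\Gamma(K)$, some smooth Lipschitz $F$ with $|F|\le C$ has $\lambda_1<\gamma$.*

Theorems 1 and 2 immediately give the exact exponents.

**Corollary 1.** *In every dimension, $\inf_{|F|\le C}\gamma^*(V)=\lambda\Gamma(K)$. If $F$ is Lipschitz, or if $\lambda_1\le\lambda\rho_K$, then $\gamma^*(V)=\min\{\lambda_1,\lambda\}$.*

The next statement covers the setting of [1, Theorem 1].

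**Corollary 2.** *Suppose that $V$ in (1) is $\lambda^*$-strongly convex and $F$ is not constant. Then $F$ is Lipschitz, and*

$$\gamma^*(V)=\min\{\lambda_1,\lambda\}>\lambda^*.$$

### B. Dependence on the Shock Size

Some dependence on $R$ is unavoidable in Theorem 1(c).

**Proposition 1.** *For $d\ge2$, there are a smooth bounded Lipschitz $F$ and a number $0<\gamma<\min\{\lambda_1,\lambda\}$ for which no constant $M$ makes $x_t$ $(M\Delta e^{-\gamma t})$-GDP for all $t$ and all pairs of means.*

## V. CASE STUDIES

### A. The Quadratic Potential

For $F=0$, the loss is exactly $D_\alpha=\alpha\Delta^2e^{-2\lambda t}/(2\sigma_t^2)$. Take $\lambda^*=\lambda=2\lambda_0/\beta$, which meets the hypotheses of [1, Theorem 1]. Then $\sigma_t^2$ decreases from $1/\lambda_0$ to $1/(4\lambda_0)$. The loss therefore exceeds the value $\frac{\alpha\Delta^2\lambda_0}{2}e^{-2\lambda^*t}$ stated there, by a factor tending to $4$. Thus a prefactor larger than one is needed even in this case.

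### B. A Convex Ripple

Let $d=1$, $0<\lambda^*<\lambda$, and $F(x)=(\lambda-\lambda^*)k^{-2}\sin kx$. The convexity parameter is $\lambda^*$ for every $k$, so bounds based on it give the exponent $\lambda^*$. As $k\to\infty$ we have $K\to1$, and the exponent in Theorem 1(a) tends to $\lambda$.

### C. A Nonconvex Ripple

Let $F(x)=C\sin kx$ with $C>0$ fixed. As $k\to\infty$, the negative curvature and the dissipativity radius both diverge, and the explicit exponents of [7], [8] tend to zero. Theorem 1(a) does not depend on $k$. Its exponent is $2K\Gamma(K)$ times the one stated in [1, Lemma 1]. This ratio exceeds $2$ and tends to $2/H\approx4.18$ as $K\to\infty$.

## VI. CONCLUSION

For Gaussian shocks in a boundedly perturbed quadratic well, we found the exact worst-case privacy exponent and the exact exponent of each Lipschitz perturbation. Three questions remain open here: whether the dependence on $R$ can be removed when $d=1$, the exact exponent of a non-Lipschitz $F$ with $\lambda_1>\lambda\rho_K$, and the extension to the time-varying drifts of low resolution data.

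## APPENDIX

We first prove a weighted inequality used for Lemmas 1 and 2. It combines Gaussian rearrangement, as in Ehrhard [20], with the classical Riccati method for Hardy inequalities. We use the Gaussian isoperimetric inequality [21]: a set of $\mathsf N$-measure $p$ has Gaussian perimeter $\operatorname{Per}\ge I(p)$.

Let $f\ge0$ be bounded, Lipschitz and nonzero. Take $x\sim\mathsf N$ and an independent $\tau$ uniform on $[0,1]$. Define the *rank*

$$s=\Phi^{-1}\big(\mathsf N(f<f(x))+\tau\,\mathsf N(f=f(x))\big),$$

which is standard normal. With $s_u=\Phi^{-1}(\mathsf N(f\le u))$, the events $\{f(x)>u\}$ and $\{s>s_u\}$ agree almost surely.

**Lemma 4.** *Let $A\ge0$ be locally Lipschitz on $[s_0,\infty)\cap\mathbb R$, with $A$ and $A'$ of at most polynomial growth. Then*

$$\mathbb E\big[w|\nabla f|^2\big]\ge\mathbb E\Big[\Big(sA(s)-A'(s)-\frac{A(s)^2}{w}\Big)f^2\Big],$$

*where the integrand on the right is zero on $\{f=0\}$.*

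*Proof for Lemma 4:* We have $(sA-A')\varphi=-(A\varphi)'$. Fubini's theorem, isoperimetry and the coarea formula give

$$\begin{aligned}\mathbb E[(sA-A')f^2]&=\int_0^{\sup f}2u\,A(s_u)\varphi(s_u)\,du\\&\le\int_0^{\sup f}2u\,A(s_u)\operatorname{Per}(f>u)\,du=\mathbb E\big[2A(s)f|\nabla f|\big].\end{aligned}$$

Levels with $s_u=-\infty$ contribute zero. In the last step, $s=s_{f(x)}$ outside the countably many level sets of positive measure, and $\nabla f=0$ almost everywhere on those sets. Finally, $2Af|\nabla f|\le w|\nabla f|^2+A^2f^2/w$. ∎

We also use the Mills ratio bounds $\max\{u,\sqrt{2/\pi}\}\le\varphi(u)/\Phi(-u)\le1+u$ for $u\ge0$. They imply

$$-\ln\Phi(-u)\le\frac{u^2}2+u+1\quad(u\ge0),\qquad I(p)\ge\frac p3\sqrt{\ln(1/p)}\quad(p\le\tfrac12).\tag{5}$$

### A. Proof for Lemma 1

The Gaussian Poincaré inequality for odd functions gives

$$\int_0^\infty f^2\varphi\le\int_0^\infty f'^2\varphi\qquad\text{when }f(0)=0,\tag{6}$$

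with equality for $f(s)=s$. Hence $\Gamma(1)=1$ and $\Gamma(K)\ge1/K$. The case $K=1$ is classical, so assume $K>1$ and write $\Gamma=\Gamma(K)$.

*Step 1: a Riccati equation.* For $r>0$, let $B$ solve

$$B'=\max_{\omega\in[1,K]}\Big(\frac1\omega+r\omega B^2\Big)-sB,\qquad B(0)=0.\tag{7}$$

The right side equals $1$ when $B=0$, so $B>0$ for $s>0$. We claim that **if $B$ blows up at a finite point $\bar s$, then $\Gamma<r$.**

If $B'(s_*)\le0$ at some point, the constant $B(s_*)$ is a supersolution for $s\ge s_*$, which prevents blow-up. So $B$ is strictly increasing. The maximum in (7) is attained at $\omega=1$ when $B^2\le1/(rK)$, and at $\omega=K$ otherwise. Hence, for some $z\in(0,\bar s)$,

$$B'=1/w_z+rw_zB^2-sB.$$

Solve the linear system

$$f'=j/w_z,\qquad j'=sj-rw_zf,\qquad f(0)=0,\quad j(0)=1.$$

The ratio $f/j$ solves the same equation as $B$. Therefore $\bar s$ is the first zero of $j$, and $f(\bar s)\neq0$. Since $(j\varphi)'=-rw_zf\varphi$, integration by parts gives

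$$\int_0^{\bar s}f'^2w_z\varphi=r\int_0^{\bar s}f^2w_z\varphi.$$

Extend $f$ by the constant $f(\bar s)$. The quotient in (3) is then strictly less than $r$, which proves the claim.

*Step 2: the gap.* By the claim, the solution of (7) with $r=\Gamma$ is global. For this $r$, the function $A=1/B$ satisfies

$$sA-A'\ge A^2/\omega+r\omega\qquad(s>0,\ \omega\in[1,K]).\tag{8}$$

In particular $A'\le A(s-A)$, so $A$ grows at most linearly at infinity. By (7), $A'$ grows at most polynomially.

Let $g$ be bounded and Lipschitz, and let $g_0$ be a median of $g$ under $\mathsf N$. For $\varepsilon>0$ put $f=(g-g_0-\varepsilon)_+$. If $f\ne0$, the open set $\{g_0<g<g_0+\varepsilon\}$ is nonempty. Hence $\mathsf N(f>0)<1/2$, that is, $s_0>0$. Lemma 4 and (8) give $\mathcal E(f)\ge r\,\pi(f^2)$.

Let $\varepsilon\to0$, repeat the argument for $-g$, and add the two inequalities. This yields

$$\mathcal E(g)\ge r\,\pi\big((g-g_0)^2\big)\ge r\operatorname{Var}_\pi g.$$

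By density, $\kappa\ge\Gamma$.

*Step 3: optimality.* Take $z$ and $f$ nearly optimal in (3), and extend $f$ to an odd function. Approximate $w_z$ almost everywhere by smooth even weights with values in $[1,K]$ that equal $K$ outside a compact set. Regard these weights and $f$ as functions of the first coordinate. Then $\pi(f)=0$, and the Rayleigh quotients converge by dominated convergence. So $\inf_w\kappa=\Gamma$.

*Step 4: $\Gamma<\rho_K$.* Take $r=\rho_K$, and bound the maximum in (7) below by the average of its values at $1$ and $K$. Then $y=2KB/(1+K)$ satisfies

$$y'\ge1+y^2-sy,\qquad y(0)=0,\qquad y'(0)>1.$$

Thus $y-s$ is positive for small $s>0$, and $(y-s)'\ge y(y-s)\ge(y-s)^2$ from then on. So $B$ blows up, and Step 1 applies.

*Step 5: $\Gamma\ge4/(3K+1)$.* Let $\eta=(K-1)/(3K+1)$ and $r=1-3\eta=4/(3K+1)$, so that $rK=1+\eta$. For $A=1/s+\eta s$,

$$sA-A'-A^2=1-3\eta+\eta(1-\eta)s^2\ge r,$$

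$$sA-A'-\frac{A^2}K=1-\eta-\frac{2\eta}K+\frac{K-1}{Ks^2}+\frac{\eta(K-\eta)s^2}{K}.$$

We have $(K-1)(K-\eta)=\eta(3K^2+1)\ge\eta(K+1)^2$. By the AM–GM inequality, the last two terms sum to at least $2\eta(K+1)/K$. The second expression is therefore at least $1+\eta=rK$. By convexity in $\omega$, (8) holds. The argument of Step 2 gives $\kappa\ge r$ for all $w$, and Step 3 gives $\Gamma\ge r$.

*Step 6: the bounds involving $H$.* The test function $J(s\wedge z)$ gives $1/\Gamma\ge K\Phi(-z)J(z)$, so $1/\Gamma\ge HK$.

Conversely, let $E$ be the numerator in (3), and write $f=f_1+f(z)\mathbf 1_{[z,\infty)}$. Applying (6) to $f(s\wedge z)$ and to $f(s\vee z)-f(z)$ gives $\int_0^\infty f_1^2w_z\varphi\le E$. Cauchy–Schwarz gives $K\Phi(-z)f(z)^2\le HKE$. The triangle inequality in $L^2(w_z\varphi)$ completes (4). ∎

### B. Proof for Lemma 2

It suffices to treat bounded Lipschitz $f\ge0$ with $\pi(f^2)=1$. Apply Lemma 4 with $A(s)=ks_+$, where $k=K/(K+1)$. Since $k/w\in[\frac1{K+1},\frac K{K+1}]$,

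$$sA-A'-\frac{A^2}w\ge w\,s_+^2\,\frac kw\Big(1-\frac kw\Big)-1\ge w\Big(\frac{\rho_K}4s_+^2-1\Big).$$

Writing $\pi$ also for the average over $\tau$, we obtain

$$\frac{\rho_K}{4}\,\pi(s_+^2f^2)\le\mathcal E(f)+1.\tag{9}$$

Since $\mathsf N(f\ge f(x))\ge\Phi(-s)$, Markov's inequality gives $f(x)^2\Phi(-s)\le\mathsf N(f^2)\le K$. By (5) and Young's inequality,

$$\ln f^2\le\ln K+1+\frac{s_+^2}2+s_+\le\ln K+1+\frac{\rho}{2(\rho_K-\rho)}+\frac{\rho_K}{2\rho}s_+^2.$$

Integrating against $f^2\pi$ and using (9) proves the first claim.

For the second, let $\tilde w=d\pi/d\mathsf N\ge1/K$. Gross's inequality applied to $f\sqrt{\tilde w}$ gives

$$\operatorname{Ent}_\pi(f^2)-\ln K\le2\,\pi\Big(\big|\nabla f+\tfrac12f\nabla\ln w\big|^2\Big)\le\frac2\rho\mathcal E(f)+\frac{G^2}{2(1-\rho)}.\qquad∎$$

### C. Proof for Lemma 3

We need forward and reverse hypercontractivity with a defect. The computation is that of Gross [16], and of Mossel *et al.* [22] for exponents below one.

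**Lemma 5.** *Assume $\mathrm{LSI}(\rho,Q)$, and put $c_0=\max\{e^{2Q},4^{\rho K}\}$.*

*(i) If $1<p\le q$ and $q-1\le(p-1)e^{2\rho t}$, then $\|P_tf\|_q\le e^Q\|f\|_p$.*

*(ii) If $f,g\ge0$, $a,b\in(0,\frac12]$ and $ab\ge c_0e^{-2\rho t}$, then*

$$c_0^{-1}\|f\|_{1-a}\|g\|_{1-b}\le\pi(gP_tf)\le c_0\|f\|_{1+a}\|g\|_{1+b}.$$

*Proof for Lemma 5:* By approximation and $|P_tf|\le P_t|f|$, we may assume that $f$ lies between two positive constants. Let $f_t=P_tf$, and let $p=p(t)$ solve $p'=2\rho(p-1)$. Whenever $p\ne0$,

$$\frac d{dt}\ln\|f_t\|_p=\frac{2(p-1)}{p^2\,\pi(f_t^p)}\Big[\rho\operatorname{Ent}_\pi(f_t^p)-2\mathcal E(f_t^{p/2})\Big].$$

The derivative is at most $-Q\,(1/p)'$ if $p>1$, and at least $-Q\,(1/p)'$ if $p<1$. The first bound proves (i). Together with Hölder's inequality, (i) gives the upper bound in (ii).

For the lower bound, decrease the exponent in three stages.

1. Go from $1-a$ to $1/2$ using $\mathrm{LSI}(\rho,Q)$. The logarithm of the norm drops by at most $Q$.
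2. Go from $1/2$ to $-1$ using $\mathrm{LSI}(1/K,0)$. This takes time $K\ln2$. Nothing is lost, since the norm is continuous through $p=0$.
3. Go from $-1$ to $q=1-1/b$ using $\mathrm{LSI}(\rho,Q)$. The drop is again at most $Q$.

The total time is $\frac1{2\rho}\ln\frac1{4ab}+K\ln2\le t$. Further evolution cannot decrease the $q$-norm, by Jensen's inequality. Hence $\|P_tf\|_q\ge e^{-2Q}\|f\|_{1-a}$. The reverse Hölder inequality $\pi(gP_tf)\ge\|g\|_{1-b}\|P_tf\|_q$ finishes the proof. ∎

We now prove Lemma 3. Below, $c$ denotes positive constants depending only on $K,v,\rho,Q$.

*A two-sided estimate.* Let $g_n=d\nu_n/d\pi$ and $b_0=1/(2+2v)$. Then $v_0=1+b_0(1-v)\ge1/2$, and the formula for the divergence between Gaussians gives

$$D_{1+b_0}(\nu_n\|\pi)\le\ln K+\frac{(1+b_0)|n|^2}{2v_0}-\frac d{2b_0}\ln\big(v_0v^{b_0}\big)\le c\Lambda(n).$$

We have $\ln\|g_n\|_{1\pm b}=\pm\frac b{1\pm b}D_{1\pm b}(\nu_n\|\pi)$, and $D_\alpha$ is nondecreasing in $\alpha$. Therefore

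$$\big|\ln\|g_n\|_{1\pm b}\big|\le cb\Lambda(n)\qquad(0<b\le b_0).\tag{10}$$

Put $p(n)=\nu_n(P_tf)\in(0,1)$ and $\ell=1+\ln(1/\pi(f))$. Since $0\le f\le1$,

$$\|f\|_{1+a}\le\pi(f)e^{a\ell}\quad(a>0),\qquad\|f\|_{1-a}\ge\pi(f)e^{-2a\ell}\quad(0<a\le\tfrac12).$$

Fix $m$, and choose

$$b=b_0/\Lambda(m),\qquad a=c_0e^{-2\rho t}/b.$$

If $a\le1/2$, Lemma 5(ii) and (10) give, for every $n$,

$$\Big|\ln\frac{p(n)}{\pi(f)}\Big|\le c+2a\ell+c\,\frac{\Lambda(n)}{\Lambda(m)}.\tag{11}$$

*Reduction.* Replacing $f$ by $1-f$ if necessary, assume $p:=p(m)\le1/2$. Fix a unit vector $\mathbf e$, and put

$$\xi(x)=\frac{\langle x-m,\mathbf e\rangle}{\sqrt v},\qquad S=\frac{\nu_m(\xi P_tf)}{p}.$$

The derivative of $\Phi^{-1}(p(\cdot))$ at $m$ in direction $\mathbf e$ is $pS/(\sqrt v\,I(p))$. It suffices to prove

$$p|S|\le c\sqrt{\Lambda(m)}\,e^{-rt}I(p).\tag{12}$$

*Case 1: $a>1/4$.* Among $[0,1]$-valued functions with $\nu_m$-mean $p$, the indicator of a half-space maximizes the integral against $\pm\xi$. So $p|S|\le I(p)$. Also $\Lambda(m)e^{-2rt}\ge\Lambda(m)e^{-2\rho t}>b_0/(4c_0)$. This gives (12).

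In the remaining cases $a\le1/4$. Taking $n=m$ in (11) gives $\ell\le c+\ln(1/p)+\ell/2$, so $\ell\le c\ln(1/p)$. By (5), $p\sqrt\ell\le cI(p)$. It is therefore enough to show

$$|S|\le c\sqrt{\Lambda(m)\,\ell}\;e^{-rt}.\tag{13}$$

*Case 2: $a\le1/4$ and $a\ell\ge c_0$.* For $n=m+\theta\sqrt v\,\mathbf e$, we have $d\nu_n/d\nu_m=e^{\theta\xi-\theta^2/2}$ and $\Lambda(n)\le2\Lambda(m)+2v\theta^2$. Apply Jensen's inequality to the probability measure $p^{-1}(P_tf)\,\nu_m$, and then use (11) at $n$ and at $m$:

$$\theta S\le\frac{\theta^2}2+\ln\frac{p(n)}{p(m)}\le c\,(a\ell+\theta^2).$$

The choice $\theta=\pm\sqrt{a\ell}$ gives $|S|\le c\sqrt{a\ell}\le c\sqrt{\Lambda(m)\ell}\,e^{-\rho t}$. This implies (13).

*Case 3: $a\le1/4$ and $a\ell<c_0$.* Now (11) gives $\pi(f)\le cp$. Put

$$t_1=\frac{\ln(1/b)}{2\rho},\qquad t_3=\frac{\ln\ell}{2\rho},\qquad t_2=t-t_1-t_3.$$

The condition $a\ell<c_0$ says exactly that $t_2>0$. By Lemma 5(i),

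$$\|P_{t_3}f\|_2\le e^Q\|f\|_{1+1/\ell}\le e^{Q+1}\pi(f)\le cp.$$

Next, $|\xi|g_m\le e^{1/2}(g_{m+\sqrt v\mathbf e}+g_{m-\sqrt v\mathbf e})$. Lemma 5(i) and (10) thus give

$$\|P_{t_1}(\xi g_m)\|_2\le e^Q\|\xi g_m\|_{1+b}\le c.$$

The function $\xi g_m$ has $\pi$-mean zero. By symmetry of $P_t$ and the spectral gap,

$$p|S|=\big|\pi\big(P_{t_2}P_{t_1}(\xi g_m)\cdot P_{t_3}f\big)\big|\le cp\,e^{-\kappa t_2}.$$

Since $r\le\min\{\kappa,\rho\}$ and $\ell/b\ge1$,

$$e^{-\kappa t_2}\le e^{-rt}(\ell/b)^{r/(2\rho)}\le e^{-rt}\sqrt{\ell/b}.$$

This proves (13). ∎

### D. Proof for Theorem 1

Take $r=\rho=\gamma/\lambda$. In case (a) with $K>1$, Lemma 1 gives $r\le\kappa$ and $\rho<\rho_K$, so Lemma 2 supplies $Q$. If $K=1$, use $\mathrm{LSI}(1,0)$. In case (b), use the first part of Lemma 2. In case (c), use its second part with $G=\sqrt{2\beta/\lambda}\,\|\nabla F\|_\infty$.

Apply Lemma 3 at normalized time $\lambda t$, and integrate along the segment joining the normalized means. On this segment $\Lambda(m)\le\Lambda$. Its length divided by $\sqrt v$ is $\sqrt{\lambda_0}\Delta$. Tests with $\pi(f)\in\{0,1\}$ have the same expectation under both laws. Definition 3 follows. ∎

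### E. Proof for Theorem 2

We work with the normalized process.

*(a)* The form $\mathcal E$ and the $L^2(\pi)$ norm are equivalent to their Gaussian counterparts, so the spectrum is discrete. Let $\psi$ be an eigenfunction for $\kappa$. Since $\psi=e^{\kappa t}P_t\psi$, Lemma 5(i) shows that $\psi\in L^q(\pi)$ for all finite $q$.

Hence $m\mapsto\nu_m(\psi)$ extends to an entire function on $\mathbb C^d$. If it equalled a constant $k$ on a real ball, it would equal $k$ everywhere. The Fourier transform of $(\psi-k)e^{-|x|^2/(2v)}$ would then vanish, which is impossible. So the admissible ball contains $m,m'$ with $\nu_m(\psi)\ne\nu_{m'}(\psi)$.

By (10) and Lemma 5(i), $u=P_{t_0}(g_m-g_{m'})$ lies in $L^2(\pi)$ for some $t_0$. It has mean zero and is not orthogonal to $\psi$. Thus $e^{\kappa t}P_tu$ converges in $L^2(\pi)$, and so in $L^1(\pi)$, to a nonzero limit. The total variation distance between the two laws is therefore asymptotic to a positive multiple of $e^{-\kappa t}$. Pinsker's inequality and $D_\alpha\ge D_1$ give (a).

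*(b)* Let $\mathbb P,\mathbb P'$ be the path laws for means $m\ne m'$. Put

$$\mathbf e=\frac{m-m'}{|m-m'|},\qquad\delta=\frac{|m-m'|}{\sqrt v},\qquad\xi=\frac{\langle X_0-m',\mathbf e\rangle}{\sqrt v}.$$

Then $d\mathbb P/d\mathbb P'=e^{\delta\xi-\delta^2/2}$. From (2),

$$X_t=e^{-t}X_0+\sqrt2\int_0^te^{u-t}dW_u+\int_0^te^{u-t}\nabla\ln w(X_u)\,du,$$

and the last term is bounded. Let $\sigma^2=ve^{-2t}+1-e^{-2t}$. Under $\mathbb P'$ we thus have $|\langle X_t,\mathbf e\rangle/\sigma-Y|\le G_0$ for a constant $G_0$. Here $Y$ and $\xi$ are jointly Gaussian standard normals with correlation $\varrho=\sqrt v\,e^{-t}/\sigma$.

Let $E_y=\{\langle X_t,\mathbf e\rangle>\sigma y\}$. As $y\to\infty$, $\ln\mathbb P'(E_y)=-y^2/2+O(y)$. The variable $\zeta=\xi-\varrho Y$ is independent of $Y$ and has variance at most one. So

$$\mathbb P'(E_y,\ \zeta<-y^{3/4})\le\Phi(G_0-y)\,e^{-y^{3/2}/2}=o\big(\mathbb P'(E_y)\big).$$

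On the rest of $E_y$ we have $\xi\ge\varrho y-o(y)$. Hence $\ln\big(\mathbb P(E_y)/\mathbb P'(E_y)\big)\ge\delta\varrho y-o(y)$. By data processing,

$$(\alpha-1)D_\alpha(X_t\|X_t')\ge\alpha\big(\delta\varrho y-o(y)\big)-y^2/2-O(y).$$

Take $\alpha=y/(\delta\varrho)$ and let $y\to\infty$. This gives $\sup_\alpha D_\alpha/\alpha\ge\delta^2\varrho^2/2$, which is (b) in the original units.

*(c)* Take a weight from Step 3 of Appendix A with $\kappa<\gamma/\lambda$, and recover $F$ from (2). ∎

### F. Proof for Corollary 2

Convexity of $V$ gives $\nabla^2F\succeq-\lambda I_d$. Hence

$$2C\ge F\big(x+\nabla F(x)/\lambda\big)-F(x)\ge|\nabla F(x)|^2/(2\lambda),$$

so $F$ is Lipschitz and Corollary 1 applies. If $\lambda^*\ge\lambda$, then $F$ is convex and bounded, hence constant. So $\lambda^*<\lambda$.

It remains to show $\lambda_1>\lambda^*$, which follows from the usual equality analysis of Bochner's formula. Let $U=|x|^2/2-\ln w$, and let $\psi$ be an eigenfunction for $\kappa$ with $\|\psi\|_2=1$. The integrated Bochner inequality [15] gives

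$$\kappa^2\ge\pi\big(\|\nabla^2\psi\|_{\mathrm{HS}}^2\big)+\kappa\lambda^*/\lambda.$$

Suppose $\kappa\le\lambda^*/\lambda$. Then $\psi$ is affine, with gradient parallel to a unit vector $\mathbf e$. Differentiating the eigenvalue equation $\langle\nabla U,\nabla\psi\rangle=\kappa\psi$ gives $\partial_{\mathbf e}^2U\equiv\kappa<1$. This contradicts the boundedness of $\ln w$. ∎

### G. Proof for Proposition 1

We again use normalized units. By (4) and Step 3 of Appendix A, for large $K$ there is a smooth Lipschitz weight $\omega:\mathbb R\to[1,K]$ whose gap is below $1/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$w(x)=\omega(x_2)^{\chi(x_1-L)}.$$

If $\mathsf N(g)=0$, Gaussian integration by parts and the Poincaré inequality give

$$\mathsf N(x_1^2g^2)\le2\mathsf N(g^2)+4\mathsf N(|\nabla g|^2)\le6\mathsf N(|\nabla g|^2).$$

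Since $w=1$ on $\{x_1\le L\}$, it follows that $\mathsf N(wg^2)\le(1+6K/L^2)\,\mathsf N(w|\nabla g|^2)$. Fix $L$ so large that $\kappa>1/2$, and take $\gamma=\lambda/2$.

Suppose the GDP bound held for all means. Fix $t$, take two means that differ only in the second coordinate, and let their common first coordinate tend to infinity. The first coordinate of the process has drift $-x_1+O(1)$. It therefore stays above $L+1$ on $[0,t]$ with probability tending to one. On that event, the second coordinate coincides with the one-dimensional process of weight $\omega$.

The GDP bound with normalized exponent $1/2$ thus passes to this one-dimensional process. Its gap is below $1/2$, which contradicts Theorem 2(a). ∎
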